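\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathcal{F}}

\title{A short proof of the risk bound for deep neural networks\\ with temporally dependent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse ReLU networks estimate composite regression functions at nearly the optimal rate, even when the inputs form an exponentially $\alpha$-mixing time series. Ma and Safikhani proved this using a Bernstein inequality for mixing sequences and an exponential inequality for martingales. We give an elementary proof that needs neither. Dependence is handled by the recursion $M_i\le M_{i-1}^2+\delta$ on a sparse set of times, followed by an average over the translates of that set. The argument gives both the upper and the lower bound on the prediction error, and reduces the logarithmic factor from $\log^6n$ to $\log^3n$.
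\end{abstract}

\section{Introduction}

Neural networks are routinely fitted to time series, while much of their statistical theory concerns independent samples. For such samples, Schmidt-Hieber \cite{SH} showed that least squares over sparse ReLU networks of depth $L$ has prediction error $O(\phi_nL\log^2n)$, where $\phi_n$ is the rate associated with a class of composite functions. Ma and Safikhani \cite[Theorem 1]{MS} extended this to exponentially $\alpha$-mixing inputs and sub-exponential errors, with the rate $\phi_nL\log^6n$. Their proof normalizes two empirical processes, bounds long-run variances, and integrates tail bounds to obtain first and second moments. The tail bounds come from the Bernstein inequality of Merlev\`ede, Peligrad and Rio \cite{MPR}, which has a substantial proof of its own, and from a martingale inequality of de la Pe\~na.

Several other works treat neighbouring problems. Kurisu, Fukami and Koike \cite{KFK} lose only one logarithm relative to the independent case. They assume sub-Gaussian errors and the stronger $\beta$-mixing condition, which permits coupling with independent blocks. Kengne and Wade \cite{KW} obtain the rate $\phi_n\log^\nu n$, $\nu>5$, for penalized estimators with Lipschitz losses when input and response are jointly $\alpha$-mixing. Dedecker, Kroll, Merlev\`ede and Wendler \cite{DKMW} give maximal inequalities for finite classes under exponential $\alpha$-mixing, again by way of \cite{MPR}.

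The purpose of this paper is to prove the theorem of \cite{MS} directly (Theorem~\ref{th1}). The theorem only requires comparing empirical and population squared errors up to constant factors, so no variance needs to be tracked. It is enough to bound the expected maximum of sums $\sum_tz(\X_t)$ over functions with $z\le1$ and $\E e^{z(\X_t)}\le1$. Lemma~\ref{lem1} does this from the definition of mixing. Its Cantor-type set and dyadic recursion are a stripped-down version of \cite[Lemma 10]{MPR}. In \cite{MPR}, the recursion ends in blocks that need a separate estimate, and the holes of the set are filled by about $\log n$ further constructions. Here it ends in single observations, and translates of one set cover all times equally often. Averaging over a cover is an idea of Hoeffding \cite{Ho} and Janson \cite{Ja}. The noise is treated by the offset method of Liang, Rakhlin and Sridharan \cite{LRS}, which Ziemann and Tu \cite{ZT} also combine with a norm comparison for dependent data.

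Appendix~\ref{appA} replaces the whole argument given in \cite{MS}. Like that argument, it uses two deterministic facts about networks due to \cite{SH}. These are proved for completeness in Appendix~\ref{appB}, so no result from the cited papers is assumed.

\textit{Notation}. We write $(a)_+=\max(a,0)$, and $|x|_\infty$ for the maximum norm of a vector. The relation $a_n\lesssim b_n$ means that $a_n/b_n$ is bounded, and $a_n\asymp b_n$ means that $b_n/a_n$ is bounded too. For a function $h$ of the input, $\|h\|_\infty$ is its sup-norm on the input domain, and
\[
\|h\|^2=\E h(\X_1)^2,\qquad \|h\|_n^2=\frac1n\sum_{t=1}^nh(\X_t)^2,\qquad \langle\epsilon,h\rangle_n=\frac1n\sum_{t=1}^n\epsilon_th(\X_t).
\]
When $h$ is random, $\|h\|$ still denotes its $L^2$ norm under the law of $\X_1$. Throughout, $n\ge2$.

\section{Setup}

This section recalls the networks and the model used in \cite{SH,MS}.

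\subsection{Background on sparse networks}

Let $\sigma_{\mathbf v}(y)=((y_j-v_j)_+)_j$. A network with $L$ hidden layers and widths $\mathbf p=(p_0,\dots,p_{L+1})$, where $p_0=d$ and $p_{L+1}=1$, is a function
\[
f(x)=W_L\sigma_{\mathbf v_L}W_{L-1}\cdots W_1\sigma_{\mathbf v_1}W_0x,\qquad W_l\in\mathbb R^{p_{l+1}\times p_l},\quad \mathbf v_l\in\mathbb R^{p_l}.
\]
Its parameters are the entries of the $W_l$ and $\mathbf v_l$. The class $\F=\F(L,\mathbf p,s,F)$ consists of the networks with $\|f\|_\infty\le F$ whose parameters lie in $[-1,1]$, at most $s$ of them being nonzero.

\subsection{Model}

The observations $(\X_t,Y_t)$, $1\le t\le n$, satisfy
\begin{equation}\label{model}
Y_t=f_0(\X_t)+\epsilon_t ,
\end{equation}
where $\X_t$ lies in the domain of $f_0$. The regression function belongs to the class $\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,K)$ of compositions
\[
f_0=g_q\circ\dots\circ g_0,\qquad g_i=(g_{ij})_j:[a_i,b_i]^{d_i}\to[a_{i+1},b_{i+1}]^{d_{i+1}},
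\]
with $d_0=d$, $d_{q+1}=1$ and $|a_i|,|b_i|\le K$, in which each $g_{ij}$ depends on at most $t_i$ variables and has $\beta_i$-H\"older norm at most $K$. The $\beta$-H\"older norm is the sum of the sup-norms of the partial derivatives of order less than $\beta$ and the $(\beta-\lceil\beta\rceil+1)$-H\"older constants, with respect to $|\cdot|_\infty$, of those of order $\lceil\beta\rceil-1$.

\section{Main result}\label{main}

For an estimator $\widehat f_n$ with values in $\F$, the prediction error and the expected optimization gap are
\[
R(\widehat f_n,f_0)=\E\|\widehat f_n-f_0\|^2,\qquad
\Delta_n=\E\Big[\frac1n\sum_{t=1}^n(Y_t-\widehat f_n(\X_t))^2-\inf_{f\in\F}\frac1n\sum_{t=1}^n(Y_t-f(\X_t))^2\Big].
\]
Put $\beta_i^*=\beta_i\prod_{l>i}\min(\beta_l,1)$ and $\phi_n=\max_{0\le i\le q}n^{-2\beta_i^*/(2\beta_i^*+t_i)}$. There are three assumptions.

\begin{assumption}\label{as1}
For all $t$, $\E\epsilon_t=0$, $\E\epsilon_t^2=\sigma^2$ and $\E|\epsilon_t|^m\le\sigma^2m!\,c^{m-2}$ for $m\ge3$, where $c>0$.
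\end{assumption}

\begin{assumption}\label{as2}
The process $\{\X_t\}$ is strictly stationary, and there is $\tilde c>0$ such that
\[
|\Prob(A\cap B)-\Prob(A)\Prob(B)|\le e^{-\tilde cr}
\]
for all $t$, all $r\ge1$, and all $A\in\sigma(\X_u:u\le t)$ and $B\in\sigma(\X_u:u\ge t+r)$.
\end{assumption}

\begin{assumption}\label{as3}
Each $\epsilon_t$ is independent of the past $\mathcal H_t=\sigma(\X_u,\,u\le t;\ \epsilon_u,\,u<t)$.
\end{assumption}

Assumptions~\ref{as1} and~\ref{as2} are the Bernstein and exponential $\alpha$-mixing conditions of \cite{MS}. That paper asks that $\epsilon_t$ be independent of the earlier errors and of the inputs up to time $t$. Its martingale argument uses these two requirements jointly, and Assumption~\ref{as3} makes this explicit. Remark~\ref{rem} shows that the theorem would be false if they were imposed only separately.

\begin{theorem}\label{th1}
Let $f_0\in\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,K)$ in model \eqref{model}, and let Assumptions \ref{as1}--\ref{as3} hold. Suppose that
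(i) $F\ge\max(K,1)$;
(ii) $\sum_{i=0}^q\log_2(4t_i\vee4\beta_i)\log_2n\le L\lesssim n\phi_n$;
(iii) $n\phi_n\lesssim\min_{1\le l\le L}p_l$;
(iv) $s\asymp n\phi_n\log n$.
Then there is a constant $C_0$ such that every estimator with values in $\F(L,\mathbf p,s,F)$ satisfies
\begin{equation}\label{two}
\tfrac13\Delta_n-C_0\phi_nL\log^3n\ \le\ R(\widehat f_n,f_0)\ \le\ 4\Delta_n+C_0\phi_nL\log^3n .
\end{equation}
In particular, there are $C,C'>0$ such that, for both $\kappa=3$ and $\kappa=6$,
\begin{align}
\Delta_n\le C\phi_nL\log^\kappa n\quad&\Longrightarrow\quad R(\widehat f_n,f_0)\le C'\phi_nL\log^\kappa n,\label{small}\\
\Delta_n\ge C\phi_nL\log^\kappa n\quad&\Longrightarrow\quad \Delta_n/C'\le R(\widehat f_n,f_0)\le C'\Delta_n.\label{large}
\end{align}
\end{theorem}

The case $\kappa=6$ is Theorem 1 of \cite{MS}. As in the proof given there, the constants depend only on $q,\mathbf d,\mathbf t,\boldsymbol\beta,F$ and on the constants in the hypotheses, namely $\sigma,c,\tilde c$ and those implicit in (ii)--(iv). For least squares with $L\asymp\log n$, the rate improves from $\phi_n\log^7n$ to $\phi_n\log^4n$. This is the order that the bound of \cite{KFK} gives under $\beta$-mixing.

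\subsection{Time series examples}

Assumption~\ref{as3} holds in both settings to which \cite{MS} applies the theorem. In the first, the errors are independent and the input process is independent of the error process. In the second, $\X_t=(Y_{t-1},\dots,Y_{t-d})$ comes from an autoregression driven by independent innovations, so that $\mathcal H_t$ is generated by the responses before time $t$. The next example shows why joint independence matters.

\begin{remark}\label{rem}
Let the $X_t$ be independent and uniform on $\{0,1\}$, let $\eta$ be an independent fair sign, and take $f_0=0$ on $[0,1]$ and $\epsilon_t=\eta(2X_t-1)$. The errors are independent fair signs, and each one is independent of the entire input process. However, $\eta=Y_1(2X_1-1)$ is observed. The estimator $\widehat f_n(x)=\eta\,\{(x)_+-(1-x)_+\}$ needs two units per layer, so it lies in $\F$ for large $n$. It fits the data exactly. Hence $\Delta_n=0$ while $R(\widehat f_n,f_0)=1$, which violates \eqref{small} when $L\asymp\log n$.
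\end{remark}

\section{Conclusion}

The risk bound of \cite{MS} follows from two elementary exponential moment estimates, one for the inputs and one for the noise. Mixing enters only the first, where it costs a single factor $\log n$. We have not determined whether this factor is necessary for the prediction error.

\appendix
\section*{Appendix}

Section~\ref{lemmas} contains the lemmas, and Section~\ref{proof} deduces Theorem~\ref{th1}. Section~\ref{appB} verifies the two standard facts about networks.

\section{Proofs in Section \ref{main}}\label{appA}

\subsection{Lemmas and their proofs}\label{lemmas}

If $\E e^{Z_j}\le B$ for $j=1,\dots,N$, then Jensen's inequality gives
\begin{equation}\label{max}
\E\max_jZ_j\le\log\E\sum_je^{Z_j}\le\log(BN).
\end{equation}

\begin{lemma}\label{lem1}
Let Assumption~\ref{as2} hold, and put $k=\lceil1/\tilde c\rceil$ and $m=\lceil\log_2n\rceil$. If $z_1,\dots,z_N$ are bounded measurable functions with $z_j\le1$ and $\E e^{z_j(\X_1)}\le1$, then
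\[
\E\max_j\sum_{t=1}^nz_j(\X_t)\le(2km+1)\log(eN).
\]
\end{lemma}

\begin{proof}
Let $T_0=\{0\}$. Let $T_i$ be the union of $T_{i-1}$ and its translate starting at $\max T_{i-1}+k(2^i+m)$. Then $|T_i|=2^i$ and
\[
\max T_m=\sum_{i=1}^m2^{m-i}k(2^i+m)\le2km2^m .
\]
For $u\in\mathbb Z$ put $A_{i,u}=(T_i+u)\cap\{1,\dots,n\}$. Fix $j$ and set
\[
M_i=\sup_u\ \E\exp\sum_{t\in A_{i,u}}z_j(\X_t),\qquad\text{so that } M_0\le1 .
\]
For $i\ge1$, the exponential is a product $UV$, with one factor for each copy of $T_{i-1}$. Both factors lie in $[0,e^{2^{i-1}}]$ and have mean at most $M_{i-1}$. The copies are $k(2^i+m)$ apart, so Assumption~\ref{as2} gives
\[
\operatorname{Cov}(U,V)=\iint_{[0,e^{2^{i-1}}]^2}\operatorname{Cov}(\mathbf 1_{U>x},\mathbf 1_{V>y})\,dx\,dy\le e^{2^i}e^{-(2^i+m)}=e^{-m}.
\]
Thus $M_i\le M_{i-1}^2+e^{-m}$. By induction $M_i\le(1+e^{-m})^{2^i-1}$, and so $M_m\le e$.

Every $t\in\{1,\dots,n\}$ belongs to $A_{m,u}$ for exactly $2^m$ values of $u$. Therefore
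\[
\max_j\sum_{t=1}^nz_j(\X_t)\le2^{-m}\sum_u\max_j\sum_{t\in A_{m,u}}z_j(\X_t).
\]
At most $n+\max T_m\le(2km+1)2^m$ values of $u$ give a nonempty set. By \eqref{max}, each of the corresponding maxima has mean at most $\log(eN)$.
\end{proof}

\begin{lemma}\label{lem2}
Let Assumptions~\ref{as1} and~\ref{as3} hold. If $h_1,\dots,h_N$ are measurable and $|h_j|\le2F$, then
\[
\E\max_j\big\{4|\langle\epsilon,h_j\rangle_n|-\|h_j\|_n^2\big\}\le(32\sigma^2+16cF)\frac{\log(2N)}n .
\]
\end{lemma}

\begin{proof}
For $|u|\le1/(2c)$, expanding the exponential gives
\[
\E e^{u\epsilon_t}\le1+\sigma^2u^2\sum_{l\ge0}(c|u|)^l\le e^{2\sigma^2u^2}.
\]
Let $\lambda=1/(32\sigma^2+16cF)$ and $u=\pm4\lambda h_j(\X_t)$. Then $u$ is $\mathcal H_t$-measurable, $|u|\le1/(2c)$, and $2\sigma^2u^2\le\lambda h_j(\X_t)^2$. Hence
\[
\E\big[\exp\{\pm4\lambda\epsilon_th_j(\X_t)-\lambda h_j(\X_t)^2\}\bigm|\mathcal H_t\big]\le1 .
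\]
Conditioning successively on $\mathcal H_n,\dots,\mathcal H_1$ shows that $\E\exp\{\lambda n(\pm4\langle\epsilon,h_j\rangle_n-\|h_j\|_n^2)\}\le1$. Apply \eqref{max} to these $2N$ exponents.
\end{proof}

A $1/n$-net of $\F$ is a subset that contains a function within sup-norm distance $1/n$ of each member of $\F$.

\begin{lemma}\label{lem3}
Let Assumptions \ref{as1}--\ref{as3} hold, let $\|f_0\|_\infty\le F$, and let $f_1,\dots,f_N$ be a $1/n$-net of $\F$. Then
\[
\tfrac13\Delta_n-\tau\le R(\widehat f_n,f_0)\le4\Delta_n+4\inf_{f\in\F}\|f-f_0\|^2+\tau,\qquad
\tau=C(F,\sigma,c,\tilde c)\,\frac{\log n\,\log(eN)}n .
\]
\end{lemma}

\begin{proof}
Let $\xi$ be the smallest nonnegative number such that, for all $h=f-f_0$ with $f\in\F$,
\begin{equation}\label{xi}
\|h\|_n^2-2\|h\|^2\le\xi,\qquad \tfrac12\|h\|^2-\|h\|_n^2\le\xi,\qquad 2|\langle\epsilon,h\rangle_n|-\tfrac12\|h\|_n^2\le\xi .
\end{equation}
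It is measurable because $\F$ is separable in sup-norm.

To bound $\E\xi$, put $w=h^2/(4F^2)\in[0,1]$ and $\mu=\E w(\X_1)$. Since $e^w\le1+2w$ and $e^{-w}\le1-w/2$, both $z=w-2\mu$ and $z=\mu/2-w$ satisfy the hypotheses of Lemma~\ref{lem1}. Maximize each left side in \eqref{xi} over $h\in\{0,f_1-f_0,\dots,f_N-f_0\}$. The three maxima are nonnegative and have mean $O(n^{-1}\log n\log(eN))$, the first two by Lemma~\ref{lem1} and the third by Lemma~\ref{lem2}. Replacing $f$ by its nearest net point changes each left side by at most $12F/n+2n^{-2}\sum_t|\epsilon_t|$, which has mean at most $(12F+2\sigma)/n$. Thus $6\,\E\xi\le\tau$ for a suitable constant.

Now consider the empirical risk with the noise level subtracted,
\[
Q(f)=\frac1n\sum_{t=1}^n\big\{(Y_t-f(\X_t))^2-\epsilon_t^2\big\}=\|h\|_n^2-2\langle\epsilon,h\rangle_n .
\]
By \eqref{xi}, simultaneously for all $f\in\F$,
\begin{equation}\label{Q}
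\tfrac14\|f-f_0\|^2-\tfrac32\xi\ \le\ Q(f)\ \le\ 3\|f-f_0\|^2+\tfrac52\xi .
\end{equation}
Also $\E Q(f)=\|f-f_0\|^2$ for fixed $f$, so $-\frac32\E\xi\le\E\inf_\F Q\le\inf_\F\|f-f_0\|^2$. Since $\Delta_n=\E Q(\widehat f_n)-\E\inf_\F Q$, taking expectations in \eqref{Q} at $f=\widehat f_n$ gives
\[
\tfrac14R(\widehat f_n,f_0)-\tfrac32\E\xi-\inf_{f\in\F}\|f-f_0\|^2\ \le\ \Delta_n\ \le\ 3R(\widehat f_n,f_0)+4\,\E\xi .
\]
Rearranging proves the lemma.
\end{proof}

The last lemma involves no probability. It records the two facts that \cite{MS} quotes from \cite[Remark 1 and equation (26)]{SH}. A proof is in Section~\ref{appB}.

\begin{lemma}\label{lem4}
Under (i)--(iv): (a) $\F$ has a $1/n$-net of size $N$ with $\log N\lesssim sL\log n$; (b) $\inf_{f\in\F}\|f-f_0\|_\infty^2\lesssim\phi_n$, uniformly over $f_0\in\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,K)$.
\end{lemma}

\subsection{Proof of Theorem \ref{th1}}\label{proof}

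\begin{proof}
We have $\|f_0\|_\infty\le K\le F$, so Lemma~\ref{lem3} applies. By Lemma~\ref{lem4} and (iv), the infimum there is $O(\phi_n)$, and $\tau\lesssim sL\log^2n/n\asymp\phi_nL\log^3n$. This proves \eqref{two}.

Put $\rho=\phi_nL\log^\kappa n$ and $C_1=C_0/(\log2)^3$. The remainder in \eqref{two} is at most $C_1\rho$. If $\Delta_n\le6C_1\rho$, then $R(\widehat f_n,f_0)\le25C_1\rho$. If $\Delta_n\ge6C_1\rho$, then $\Delta_n/6\le R(\widehat f_n,f_0)\le5\Delta_n$. So \eqref{small} and \eqref{large} hold with $C=6C_1$ and $C'=\max(6,25C_1)$.
\end{proof}

\section{Additional details on the network class}\label{appB}

A reader who takes Lemma~\ref{lem4} from \cite{SH}, as \cite{MS} does, can omit this section. We include it because \cite{SH} works on the unit cube and was later the subject of a correction \cite{SV}. The proof below covers every input cube $[a_0,b_0]^d$, and condition (ii) exactly as it appears in \cite{MS}. It is assembled from known devices: sawtooth approximation of the square \cite{Ya}, shared monomials at bounded depth \cite{PV}, a maximum of local Taylor approximations \cite{NI}, and the counting and composition arguments of \cite{SH}.

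\begin{proof}[Proof of Lemma~\ref{lem4}(a)]
Deleting units with no nonzero outgoing weight leaves at most $s$ units in each hidden layer. All members of $\F$ can therefore be written with a common list of $P\le(L+1)(s+d+1)^2$ parameters. The nonzero ones lie in one of at most $P^s$ sets of at most $s$ positions. Fix such a set.

The inputs are bounded by $F$, so the units in layer $l$ are bounded by $Fs^l$. Moving one parameter by $\eta$ within $[-1,1]$ thus moves the output by at most $\eta Fs^L$. Cut the parameter cube into at most $(3nFs^{L+1})^s$ cubes of side at most $1/(nFs^{L+1})$, and choose a member of $\F$ from each cube that contains one. Doing this for every set of positions gives a $1/n$-net with $\log N\le s\log(3nFPs^{L+1})\lesssim sL\log n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem4}(b)]
Let $J$ be the integer part of $\theta n\phi_n$, where the constant $\theta\in(0,1]$ is chosen at the end. Since $n\phi_n\to\infty$, and $f=0$ suffices for bounded $n$, we may take $J$ large. The constants in $O(\cdot)$ below depend on neither $J$ nor $\theta$.

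For the moment, allow parameters outside $[-1,1]$ and a shift in the output. Call a network \emph{small} if it has $O(J)$ units and nonzero parameters, its parameters have modulus at most $J^{O(1)}$, and only $O(1)$ layers have a parameter outside $[-1,1]$. A scalar $y$ can be passed from layer to layer as the pair $(y)_+,(-y)_+$. Hence composing boundedly many small networks with $O(1)$ inputs and outputs, or running them in parallel, gives a small network. Clipping to a subinterval of $[-F,F]$ is also small.

\emph{Monomials.} Let $\psi(x)=x(1-x)$. Let $I$ and $\zeta$ be the piecewise linear functions on $[0,1]$ that take the values $\psi(j/J)$ and $j\bmod2$, respectively, at the knots $j/J$. Both are small networks with one hidden layer. On each interval between knots one checks that
\[
\psi=I+J^{-2}\,\psi\circ\zeta .
\]
Iterating a fixed number $\ell$ of times approximates $x^2=x-\psi(x)$ within $J^{-2\ell}$. Now use $xy=2(\frac{x+y}2)^2-\frac{x^2+y^2}2$, clipping each approximate product to $[0,1]$. Any fixed monomial on the unit cube is then approximated within $O(J^{-2\ell})$ by a small network of depth $O(1)$.

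\emph{One component.} Let $g=g_{ij}$, regarded as a function on $[a_i,b_i]^r$ with $r=t_i$. Put $\beta=\beta_i$ and $\delta=J^{-1/r}$. Choose a grid of $O(J)$ points in this cube, with a point within $\delta$ of every $x$. The Taylor polynomial $P_v$ of degree $\lceil\beta\rceil-1$ at a grid point $v$ satisfies $|g(x)-P_v(x)|\le C_2|x-v|_\infty^\beta$ on the cube. Define
\[
G(x)=\max_v\big\{P_v(x)-C_2(2F)^\beta\,(|x-v|_\infty/\delta-1)_+\big\}.
\]
The grid point nearest to $x$ gives $G(x)\ge g(x)-C_2\delta^\beta$. Terms with $|x-v|_\infty\le2\delta$ are at most $g(x)+C_2(2\delta)^\beta$. All other terms are at most $g(x)$, because $|x-v|_\infty\le2F$. So $|G-g|=O(J^{-\beta/r})$.

Approximate the monomials of degree less than $\beta$ in the variables $(x_l+F)/(2F)$ once, taking $2\ell\ge\beta/r$. Every $P_v$ is a combination of these monomials with bounded coefficients. Each term of $G$ is therefore computed within $O(J^{-\beta/r})$ using $O(1)$ further units and parameters. By $\max(y,z)=(y-z)_++(z)_+-(-z)_+$, a binary tree with weights $0,\pm1$ computes the maximum. Thus a small network of depth $\log_2J+O(1)$ approximates $g$ within $O(J^{-\beta/r})$.

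\emph{Composition.} Clip the approximation of each $g_{ij}$ to $[a_{i+1},b_{i+1}]$, which does not increase its error, and compose. The result $f$ is small, has depth at most $(q+1)\log_2J+O(1)$, and is bounded by $F$. Since $|g_i(x)-g_i(y)|_\infty\le K|x-y|_\infty^{\min(\beta_i,1)}$, the uniform error $e_i$ after stage $i$ satisfies
\[
e_i\le O(J^{-\beta_i/t_i})+Ke_{i-1}^{\min(\beta_i,1)},\qquad e_{-1}=0 .
\]
As $n\phi_n\ge n^{t_i/(2\beta_i^*+t_i)}$ for every $i$, it follows for fixed $\theta$ that
\[
\|f-f_0\|_\infty^2\lesssim\max_iJ^{-2\beta_i^*/t_i}\lesssim\phi_n .
\]

\emph{Membership in $\F$.} Let $B_l$ be the maximum of $1$ and the moduli of the parameters of the $l$-th affine map. Divide the weights of that map by $B_l$ and its shifts by $B_0\cdots B_l$. All parameters now lie in $[-1,1]$. By homogeneity the output is $y=f/B$, where $B=\prod_lB_l\le J^{O(1)}$.

Append the layer $(y)_+,(-y)_+$, which absorbs the output shift. Two further layers multiply this pair by any $\gamma\in[1,J]$: copy each unit $J$ times, then add the copies with weights $\gamma/J$. Boundedly many such steps restore the factor $B$.

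The depth is now at most $(q+1)\log_2n+O(1)$, while (ii) gives $L\ge2(q+1)\log_2n$. For large $n$ we can therefore pass the pair on to layer $L$ and output its difference. This network computes $f$, with width $O(J)$ and $O(J+L)=O(n\phi_n)$ nonzero parameters. By (iii), the width is admissible when $\theta$ is small enough. By (iv), the sparsity is admissible for large $n$. Hence $f\in\F$.
\end{proof}

\end{document}
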